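\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\sinc}{\operatorname{sinc}}

\title{\bf Bias-corrected quadratic spectral estimators can converge to half the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{astfalck2025} correct the bias of lag-window, multitaper and Welch estimators by generalised least squares. Their covariance matrix is built from the correlations across frequency and from the spectral estimate itself. We ask what the corrected estimator converges to. The spectral estimate is uniformly consistent, yet using it in the weights shrinks the fit by a factor $1/(1+\kappa)$, where $\kappa$ is proportional to the effective rank of the correlation matrix. For sinusoidal multitapers the limit is exactly one half of the spectral density, for Gaussian and non-Gaussian linear processes alike. For Slepian multitapers, and for the Daniell, modified Daniell and Bartlett--Priestley lag-windows, the average ratio of estimate to spectrum is asymptotically at most one half. For Welch's estimator with a Hamming taper the correction is consistent. We find the sharp amount of ridge regularisation that restores consistency for sinusoidal multitapers. We also show that a linear variant of the correction is exactly unbiased on the span of the bases and attains the minimax rate.
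\end{abstract}

\section{Bias-Corrected Quadratic Estimators} \label{sec:intro}

Let $X_0,\dots,X_{n-1}$ be observations of a real, centred, stationary process with spectral density $f$. For a real even function $g$ on $[-\pi,\pi]$ write $g(\omega)=\sum_{\tau\in\Z}\gamma_g(\tau)\e^{-i\omega\tau}$ and $\|g\|^2=\sum_\tau\gamma_g(\tau)^2$, so that $\gamma_f$ is the auto-covariance sequence. A quadratic spectral estimator \citep{percival1993} has the form
\[
 I(\omega)=\sum_{s,t=0}^{n-1}Q_{s,t}X_sX_t\e^{-i\omega(s-t)}.
\]
We take $Q$ to be real, symmetric and positive semi-definite with unit trace, and we extend it by zeros to $\Z^2$. Its diagonal sums $q_\tau=\sum_tQ_{t+\tau,t}$ satisfy $|q_\tau|\le q_0=1$, and
\[
 \E[I(\omega)]=\check f(\omega),\qquad\text{where}\qquad \check g(\omega)=\sum_{|\tau|<n}q_\tau\gamma_g(\tau)\e^{-i\omega\tau}.
\]
\citet{astfalck2025} describe $I$ by a factor of variance reduction $M$, an effective sample size $\zeta$, which we identify with their reciprocal bandwidth, and a correlation function $R$. In terms of $Q$,
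\[
 M^{-1}=\sum_{s,t}Q_{s,t}^2,\qquad \zeta^{-1}=M\sum_tQ_{t,t}^2,\qquad R(\eta)=M\sum_{s,t}Q_{s,t}^2\e^{-i\eta(s-t)}.
\]
Let $\cG$ be the span of $S$ linearly independent real even basis functions. Their bias-corrected estimator is the $g\in\cG$ that minimises
\begin{equation}\label{eqn:gls}
 (I-\check g)^\T(\Gamma W\Gamma)^{-1}(I-\check g),\qquad W_{j,k}=R(\omega_j-\omega_k),\qquad\Gamma=\operatorname{diag}\{I(\omega_j)\},
\end{equation}
where all functions are evaluated on the grid of $n$ Fourier frequencies $\omega_j=2\pi j/n$. This is Equation~(12) of their arXiv version of October 2024, the version to which we refer throughout. The diagonal of $\Gamma$ stands in for the standard deviations of the $I(\omega_j)$. They support the method by simulation and give no limit theorem for it. This article asks what it converges to.

It helps to diagonalise $W$. Expand a function on the grid as $u(\omega)=\sum_{\tau\in\Z_n}u[\tau]\e^{-i\omega\tau}$, with lags taken modulo $n$. Thus $u[0]$ is the mean of $u$, and real even functions have real even coefficients. The eigenvalue of $W$ at lag $\tau$ is $nMv_\tau$, where
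\[
 v_\tau=\sum_{s-t\equiv\tau \ (\mathrm{mod}\ n)}Q_{s,t}^2 .
\]
Since $Q_{s,t}^2\le Q_{s,s}Q_{t,t}$, the Cauchy--Schwarz inequality gives $v_\tau\le v_0$, and it also gives $v_0=(\zeta M)^{-1}\ge n^{-1}$.

\begin{definition}\label{def:est}
A system of weights is a non-random even sequence $a_\tau\ge0$ on $\Z_n$ with $a_0=1$ and $a_\tau v_\tau\le v_0$. For real even $u$ and $z$ put $\langle u,z\rangle_a=\sum_\tau a_\tau u[\tau]z[\tau]$ and $\|u\|_a^2=\langle u,u\rangle_a$. The bias-corrected estimator $\hat f$ and its shrinkage index $\kappa$ are
\[
 \hat f=\underset{g\in\cG}{\arg\min}\ \|1-\check g/I\|_a,\qquad \kappa=\sum_{\tau\in\Z_n}a_\tau v_\tau .
\]
\end{definition}

\begin{example}[Exact weights]\label{exa:exact}
Take $a_\tau=v_0/v_\tau$ if $v_\tau>0$, and $a_\tau=0$ otherwise. Then \eqref{eqn:gls} equals $\zeta\|1-\check g/I\|_a^2$, with $W^{-1}$ read as the Moore--Penrose inverse if $W$ is singular. Here
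\[
 \kappa=\frac{\operatorname{rank}(W)}{\zeta M}.
\]
\end{example}

To see why $\kappa$ matters, take unit white noise and a single constant basis, and write $I=1+\xi$. Then $\hat f=\langle1,1/I\rangle_a/\|1/I\|_a^2$. The error $\xi$ is uniformly small, but $\E\|\xi\|_a^2\approx\kappa$. Replacing $1/I$ by $1-\xi$ therefore suggests $\hat f\approx1/(1+\kappa)$. If $W$ has full rank and $\zeta M\sim n$, this is $1/2$. The replacement needs proof, because $W^{-1}$ magnifies the remainder as well as $\xi$.

That weights built from the data can pull a fit downwards is well known. In nuclear physics it is called Peelle's pertinent puzzle \citep{peelle1987}, and \citet{dagostini1994} explained it for measurements with a common normalisation error. \citet{lachaume2021} gives a second-order expansion of the bias when a constant is fitted to equicorrelated data, and studies other models by simulation. For spectra, \citet{norrelykke2010} found that fitting an average of $M$ periodograms with diagonal data-based weights shrinks the amplitude by $(M-2)/M$. That factor tends to one, in agreement with the consistency reported by \citet{astfalck2024} for their diagonally weighted correction of Welch's estimator. We show that under \eqref{eqn:gls} the shrinkage persists as $M\to\infty$, and we identify it for general spectra and a growing number of bases. We know of no earlier limit theorem of this kind. The general result is Theorem~\ref{thm:main}, the factor $1/2$ is obtained in Theorems~\ref{thm:sine} and~\ref{thm:half}, and Section~\ref{sec:repair} gives remedies.

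\section{Asymptotic Properties}

\subsection{Assumptions}

The process and an exponent $\beta>0$ are fixed, while $Q$, $\cG$ and the weights depend on $n$. The letters $c$ and $C$ denote small and large positive constants that do not depend on $n$ and may change between occurrences. Inequalities are asserted for large $n$. Let $|\tau|_\circ$ be the distance from $\tau$ to $n\Z$. The subscripts in $g_{<N}$ and $g_{\ge N}$ select the lags with $|\tau|<N$ and $|\tau|\ge N$; on the grid we use $|\tau|_\circ$ instead. For an array $B$ on $\Z^2$ let $(\nabla B)_{s,t}=B_{s+1,t}-B_{s,t}$, and define
\[
 m_\tau=\Big(1+\frac{|\tau|_\circ}{\zeta}\Big)^{\beta},\qquad
 \|B\|_*^2=M\sum_{s,t}m_{s-t}^2B_{s,t}^2,\qquad
 \chi=\max_t\ M\sum_sm_{s-t}^2Q_{s,t}^2 .
\]
Since $\|Q\|_*\ge1$, we have $\chi\ge1/n$.

\begin{assumption}\label{ass:process}
$X_t=\sum_{j\in\Z}\theta_j\epsilon_{t-j}$, where the $\epsilon_t$ are independent and identically distributed with mean zero, unit variance and all moments finite. Moreover $\sum_j(1+|j|)^{1+\beta}|\theta_j|<\infty$ and $f>0$.
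\end{assumption}

\begin{assumption}\label{ass:Q}
$n^c\le\zeta\le n^{1-c}$, $\zeta M\ge cn$, $\|Q\|_*\le n^{o(1)}$ and $\|\nabla Q\|_*\le n^{-c}$. For all $\tau\in\Z$, $1-q_\tau\le C(|\tau|/\zeta+n^{-c})$.
\end{assumption}

\begin{assumption}\label{ass:basis}
$S\le C\zeta$, $S\chi\le n^{-c}$, and $\min(q_\tau,a_\tau)\ge c$ for $|\tau|<S+\zeta^{1/2}$. For all $g\in\cG$ and $N\ge0$,
\begin{equation}\label{eqn:basis}
 \|g\|\le C\|g_{<S}\|,\qquad \|g_{\ge N}\|\le C(1+N/S)^{-\beta-c}\|g\|.
\end{equation}
\end{assumption}

Assumption~\ref{ass:process} covers every Gaussian {\sc arma} process with positive spectrum. Assumption~\ref{ass:Q} says that $Q$ decays away from its diagonal and varies slowly; it implies $v_0\le C/n$, $\kappa\le C$ and $M\ge n^c$. Assumption~\ref{ass:basis} says that the bases are no finer than the resolution of $I$. The last two assumptions are verified for standard estimators in Section~\ref{sec:examples}. Finally, put
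\[
 A=\max_\tau\frac{a_\tau}{m_\tau^2},\qquad e_S=\min_{g\in\cG}\ \sup_{N\ge0}\ (1+N/\zeta)^\beta\|(f-g)_{\ge N}\| .
\]
We call the weights \emph{moderate} if $A\le n^{o(1)}M$. The number $e_S$ is the approximation error of the bases, and it vanishes if $f\in\cG$.

\subsection{Linearisation}

On the grid let $\|u\|_2$ be the root mean square and $\|u\|_\infty$ the maximum modulus. For $r\in\{2,\infty\}$ define the Besov-type norm
\[
 \|u\|_{\beta,r}=\sup_{N\ge0}\ (1+N/\zeta)^\beta\min_{y:\,y_{\ge N}=0}\|u-y\|_r .
\]
It dominates $\|u\|_r$, and for $r=2$ the minimum is $\|u_{\ge N}\|_2$. The first inequality below is the usual product estimate for such norms.

\begin{lemma}\label{lem:algebra}
$\|uz\|_{\beta,r}\le C\|u\|_{\beta,\infty}\|z\|_{\beta,r}$ and $\|u\|_a\le C(A\log n)^{1/2}\|u\|_{\beta,2}$.
\end{lemma}

\begin{proof}
Let $y$ and $y'$ attain the minima at level $N$ for $u$ in $\|\cdot\|_\infty$ and for $z$ in $\|\cdot\|_r$. Then $(yy')_{\ge2N}=0$, $\|y\|_\infty\le2\|u\|_\infty$ and $uz-yy'=(u-y)z+y(z-y')$. This gives the first inequality with $C=3\cdot2^\beta$. For the second, use $a_\tau\le Am_\tau^2$. Each of the $\cO(\log n)$ dyadic blocks of lags then contributes at most $CA\|u\|_{\beta,2}^2$ to $\|u\|_a^2$.
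\end{proof}

Write $Y\prec y$ if $Y=\cO_p(n^\delta y)$ for every $\delta>0$. Let
\[
 \xi(\omega)=\sum_{s,t}Q_{s,t}\epsilon_s\epsilon_t\e^{-i\omega(s-t)}-1
\]
be the error of the estimator when it is applied to the innovations. We use the inequality of \citet{whittle1960}: for $k\ge2$ and any finite array $B$,
\begin{equation}\label{eqn:whittle}
 \E\Big|\sum_{s,t}B_{s,t}\{\epsilon_s\epsilon_t-\E[\epsilon_s\epsilon_t]\}\Big|^k\le C_k\Big(\sum_{s,t}|B_{s,t}|^2\Big)^{k/2}.
\end{equation}
The next lemma is Bartlett's classical approximation $I\approx f(1+\xi)$ \citep[\S10.3]{brockwell1991}, in a norm strong enough to withstand $W^{-1}$.

\begin{lemma}\label{lem:linear}
Under Assumptions~\ref{ass:process} and~\ref{ass:Q}, the function $y_N=(1/f)_{<N}$, formed on $[-\pi,\pi]$, satisfies
\begin{equation}\label{eqn:recip}
 \|1/\check f\|_{\beta,\infty}\le C,\qquad \|1/\check f-y_N\|_{\beta,\infty}\le C(n^{-c}+N^{-1})\qquad(N\ge1).
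\end{equation}
Moreover $\|I-f\|_\infty=\cO_p(n^{-c})$, and
\begin{equation}\label{eqn:linear}
 \check f/I=1-\xi+\rho,\qquad\|\xi\|_{\beta,\infty}\prec M^{-1/2},\qquad\|\rho\|_{\beta,\infty}\prec n^{-c}M^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The Fourier coefficients of $f$ are absolutely summable against $(1+|\tau|)^{1+\beta}$. By Wiener's lemma for polynomial weights \citep{gelfand1964}, this property passes to the reciprocal of a non-vanishing function. Since $\|\e^{-i\omega\tau}\|_{\beta,\infty}\le(1+|\tau|)^\beta$, both $f$ and $1/f$ have bounded norm, and $\|1/f-y_N\|_{\beta,\infty}\le C/N$. Likewise,
\[
 \|\check f-f\|_{\beta,\infty}\le\sum_\tau(1-q_\tau)(1+|\tau|)^\beta|\gamma_f(\tau)|\le Cn^{-c}.
\]
A geometric series and Lemma~\ref{lem:algebra} give $\|1/\check f-1/f\|_{\beta,\infty}\le Cn^{-c}$, and \eqref{eqn:recip} follows.

For a finite array $B$ and integers $j,k,l$, put
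\[
 Y_B^{j,k,l}(\omega)=\sum_{s,t}B_{s,t}\{\epsilon_{s-j}\epsilon_{t-k}-\E[\epsilon_{s-j}\epsilon_{t-k}]\}\e^{-i\omega(s-t+l)}.
\]
At each grid point, $(Y_B^{j,k,l})_{\ge N}$ is a centred quadratic form whose coefficients have squared moduli summing to
\[
 \sum_{|s-t+l|_\circ\ge N}B_{s,t}^2\le(1+N/\zeta)^{-2\beta}(1+|l|)^{2\beta}M^{-1}\|B\|_*^2 .
\]
Only $n$ grid points and at most $n$ integers $N$ need be considered. A high moment in \eqref{eqn:whittle} therefore yields, for each $\delta>0$,
\begin{equation}\label{eqn:Y}
 \E\|Y_B^{j,k,l}\|_{\beta,\infty}\le C_\delta n^\delta(1+|l|)^\beta M^{-1/2}\|B\|_* .
\end{equation}
This bounds $\xi=Y_Q^{0,0,0}$. Next,
\[
 I-\check f-f\xi=\sum_{j,k}\theta_j\theta_k\big(Y_Q^{j,k,0}-Y_Q^{0,0,j-k}\big).
\]
Shifting an index of summation shows that
\[
 Y_Q^{j+1,k,l-1}-Y_Q^{j,k,l}=Y_{\nabla Q}^{j,k,l},\qquad Y_Q^{j,k+1,l+1}-Y_Q^{j,k,l}=Y_{(\nabla Q)^\T}^{j,k,l}.
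\]
Hence the $(j,k)$th difference telescopes into $|j|+|k|$ such terms, each with $|l|\le|j|+|k|$. By \eqref{eqn:Y} and the assumptions, $\|I-\check f-f\xi\|_{\beta,\infty}\prec n^{-c}M^{-1/2}$. In particular $\|I-f\|_\infty=\cO_p(n^{-c})$. By Lemma~\ref{lem:algebra}, $\eta=I/\check f-1$ satisfies $\|\eta-\xi\|_{\beta,\infty}\prec n^{-c}M^{-1/2}$. Finally, with probability tending to one, $\rho=\xi-\eta+\sum_{k\ge2}(-\eta)^k$ and the series has norm at most $C\|\eta\|_{\beta,\infty}^2\prec M^{-1}$.
\end{proof}

The shrinkage comes from the product of the error in $\Gamma$ with the error in $I$. That product is governed by the sums $Z_\ell=\sum_\tau a_\tau\xi[\tau]\,\xi[\tau-\ell]$, for $\ell\in\Z_n$.

\begin{lemma}\label{lem:quartic}
Under Assumptions~\ref{ass:process} and~\ref{ass:Q}, for moderate weights and uniformly in $\ell$,
\[
 \E\big[(Z_\ell-\kappa\mathbf 1_{\ell=0})^2\big]\le n^{o(1)}m_\ell^4\chi .
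\]
\end{lemma}

\begin{proof}
We have $\xi[\tau]=\xi[-\tau]=\sum_{s-t\equiv\tau}Q_{s,t}\{\epsilon_s\epsilon_t-\E[\epsilon_s\epsilon_t]\}$. Thus $\xi[\tau]$ and $\xi[\tau']$ are uncorrelated unless $\tau'\equiv\pm\tau$. The variance of $\xi[\tau]$ equals $v_\tau$ if $2\tau\not\equiv0$, and it is always at most $Cv_\tau$. If $\ell\ne0$, only the at most two solutions of $2\tau\equiv\ell$ contribute to $\E[Z_\ell]$. Since $a_\tau v_\tau\le C/n$, it follows that $\E[Z_\ell]=\kappa\mathbf 1_{\ell=0}+\cO(1/n)$.

For the variance, write $Z_\ell=\sum_\tau x_\tau z_\tau$ with $x_\tau=a_\tau^{1/2}\xi[\tau]$ and $z_\tau=a_\tau^{1/2}\xi[\tau-\ell]$. As $m_\tau\le m_\ell m_{\tau-\ell}$, the coefficient of the pair $(s,t)$ in either factor has modulus at most $b_{s,t}=A^{1/2}m_\ell m_{s-t}|Q_{s,t}|$, and
\begin{equation}\label{eqn:b}
 \sum_{s,t}b_{s,t}^2\le n^{o(1)}m_\ell^2,\qquad\max_t\sum_sb_{s,t}^2\le n^{o(1)}m_\ell^2\chi .
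\end{equation}
By \eqref{eqn:whittle}, the terms $\tau\in\{0,\ell\}$ have second moment at most $Cn^{-1}\sum b_{s,t}^2$. This is within the stated bound, so we discard them. For the other lags, $\operatorname{cov}[x_\tau z_\tau,x_{\tau'}z_{\tau'}]$ consists of two products of covariances and a fourth cumulant. Each product is at most $Cn^{-1}(\E[z_\tau^2]+\E[z_{\tau'}^2])$ in modulus. When one of $\tau,\tau'$ is fixed, the products vanish for all but $\cO(1)$ values of the other. Their total is again at most $Cn^{-1}\sum b_{s,t}^2$.

Expand the cumulant of $x_\tau,z_\tau,x_{\tau'},z_{\tau'}$ multilinearly, and regard the four pairs $(s,t)$ in each term as the edges of a multigraph. There are no loops, because $\tau,\tau'\notin\{0,\ell\}$. The joint cumulant of the four products $\epsilon_s\epsilon_t$ is bounded. It vanishes unless the multigraph is connected and every vertex has degree at least two. Such a multigraph either is a four-cycle, or has at most three vertices, so that any two edges meet. In both cases the edges split into two couples, each made of an edge from $x_\tau$ or $z_\tau$ and an adjacent edge from $x_{\tau'}$ or $z_{\tau'}$.

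If the couples are $(e_1,e_2)$ and $(e_3,e_4)$, the coefficient of the term has modulus at most $b_{e_1}^2b_{e_2}^2+b_{e_3}^2b_{e_4}^2$. A couple, together with the factors from which it comes, determines $\tau$ and $\tau'$ and hence the lags of all four edges. By connectedness it leaves $\cO(1)$ choices for the other two edges. The cumulants therefore total at most $C\sum_t(\sum_sb_{s,t}^2)^2$, and \eqref{eqn:b} completes the proof.
\end{proof}

\subsection{The limit}

Write $u_g=\check g/I$. The main step is to show that every $u_g$ is nearly orthogonal to the single function $\kappa+\xi$. In bounds involving $g$, the random factors do not depend on $g$.

\begin{proposition}\label{prop:orth}
Under Assumptions~\ref{ass:process}--\ref{ass:basis} and for moderate weights, with probability tending to one, all $g\in\cG$ satisfy
\[
 \|g\|\le C\|u_g\|_a,\qquad|\langle u_g,\kappa+\xi\rangle_a|\le\cO_p(n^{-c})\|u_g\|_a .
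\]
\end{proposition}

\begin{proof}
Each class modulo $n$ contains at most two lags with $|\tau|<n$. Hence
\begin{equation}\label{eqn:alias}
 \|\check g_{\ge N}\|_2\le\sqrt2\,\|g_{\ge N}\|,\qquad\|\check g_{<S}\|_2\ge c\|g_{<S}\|-\|g_{\ge n/2}\|\ge c\|g\|,
\end{equation}
where the first inequality holds for any square-integrable $g$. Put $u=u_g$ and $\phi=\check g/\check f$, so that $u=\phi(1-\xi+\rho)$. By \eqref{eqn:basis}, \eqref{eqn:recip}, \eqref{eqn:alias} and Lemma~\ref{lem:algebra}, $\|\phi\|_{\beta,2}\le C\|g\|$.

Let $y$ be the partial Fourier sum of $f$ over $|\tau|<\zeta^{1/2}$. It is bounded, $\|I-y\|_\infty=o_p(1)$, and $(yu)_{<S}$ depends only on the lags of $u$ below $S+\zeta^{1/2}$. On those lags $a_\tau\ge c$. Since $\check g=yu+(I-y)u$,
\[
 \|\check g_{<S}\|_2\le C\|u\|_a+o_p(1)\|g\|.
\]
With \eqref{eqn:alias} this proves the first claim. For the second, use $\langle u,1\rangle_a=u[0]$ to write
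\begin{equation}\label{eqn:four}
 \langle u,\kappa+\xi\rangle_a=\kappa(u-\phi)[0]+\langle\phi\rho,\xi\rangle_a+\langle\phi,\xi\rangle_a-\big\{\langle\phi\xi,\xi\rangle_a-\kappa\phi[0]\big\}.
\end{equation}
By Lemmas~\ref{lem:algebra} and~\ref{lem:linear}, simultaneously for all $z$,
\begin{equation}\label{eqn:mult}
 \|\xi\|_a\prec1,\qquad\|z\xi\|_a\prec\|z\|_{\beta,2},\qquad\|z\rho\|_a\prec n^{-c}\|z\|_{\beta,2}.
\end{equation}
By \eqref{eqn:linear} and \eqref{eqn:mult}, the first two terms of \eqref{eqn:four} are $\cO_p(n^{-c})\|g\|$.

For the third term, let $\psi$ be non-random, real and even. Then $\langle\psi,\xi\rangle_a$ is a centred quadratic form with coefficients $a_{s-t}\psi[s-t]Q_{s,t}$, whose squares sum to
\begin{equation}\label{eqn:frob}
 \sum_\tau a_\tau^2v_\tau\psi[\tau]^2\le v_0\|\psi\|_a^2 .
\end{equation}
The functions $\phi$ form a non-random space of dimension at most $S$. Summing over an orthonormal basis of this space gives $|\langle\phi,\xi\rangle_a|\le\cO_p\{(S/n)^{1/2}\}\|\phi\|_a$. Here $S/n\le Cn^{-c}$, and $\|\phi\|_a\le\|u\|_a+\|\phi(\xi-\rho)\|_a\prec\|u\|_a$ by \eqref{eqn:mult} and the first claim.

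For the last term, take $N=Sn^\delta$ with $\delta>0$, and put $\phi'=\check g_{<N}\,y_N$. By \eqref{eqn:basis}, \eqref{eqn:alias} and $S\le C\zeta$, we have $\|\check g_{\ge N}\|_{\beta,2}\le Cn^{-c\delta}\|g\|$. With \eqref{eqn:recip} this gives
\[
 \|\phi-\phi'\|_{\beta,2}\le C(n^{-c\delta}+n^{-c})\|g\|.
\]
In view of \eqref{eqn:mult}, it remains to treat $\phi'$ in place of $\phi$. Since $\phi'_{\ge2N}=0$,
\[
 \big|\langle\phi'\xi,\xi\rangle_a-\kappa\phi'[0]\big|^2
 =\Big|\sum_{\ell}\phi'[\ell](Z_\ell-\kappa\mathbf 1_{\ell=0})\Big|^2
 \le C\|g\|^2\sum_{|\ell|_\circ<2N}(Z_\ell-\kappa\mathbf 1_{\ell=0})^2 .
\]
By Lemma~\ref{lem:quartic} the last sum has mean at most $n^{(1+4\beta)\delta+o(1)}S\chi$. This is $\cO(n^{-c})$ once $\delta$ is fixed small enough. The first claim converts each bound in $\|g\|$ to a bound in $\|u\|_a$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:process}--\ref{ass:basis} hold. With probability tending to one, $\hat f$ is uniquely defined.
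\begin{enumerate}
\item[(a)] If the weights are moderate, then
\[
 \Big\|\hat f-\frac f{1+\kappa}\Big\|=\cO_p\big\{n^{-c}+(A\log n)^{1/2}e_S\big\}.
\]
\item[(b)] For arbitrary weights, let $\kappa'$ be the shrinkage index of the capped weights $a'_\tau=\min(a_\tau,\Lambda Mm_\tau^2)$, where $1\le\Lambda\le n^{o(1)}$. Whatever the size of $e_S$,
\[
 \frac1{2\pi}\int_{-\pi}^\pi\frac{\hat f(\omega)}{f(\omega)}\,\mathrm d\omega\le\frac1{1+\kappa'}+o_p(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The capped weights are moderate and satisfy Assumption~\ref{ass:basis}. By Proposition~\ref{prop:orth}, $\|g\|\le C\|u_g\|_{a'}\le C\|u_g\|_a$, which gives uniqueness. The fitted ratio $\hat u=u_{\hat f}$ satisfies the normal equations $\langle1-\hat u,u_g\rangle_a=0$ for all $g\in\cG$.

(a) Let $g^*$ attain $e_S$. We have $u_{g^*}-(1-\xi)=(\check g^*-\check f)/I+\rho$ and $\|1/I\|_{\beta,\infty}=\cO_p(1)$. By \eqref{eqn:alias} and Lemmas~\ref{lem:algebra} and~\ref{lem:linear}, $\|u_{g^*}-(1-\xi)\|_a$ has the stated order. Put $d=(1+\kappa)\hat f-g^*\in\cG$. The normal equations give
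\[
 \|u_d\|_a^2=\langle1+\kappa-u_{g^*},u_d\rangle_a=\langle\kappa+\xi,u_d\rangle_a+\langle1-\xi-u_{g^*},u_d\rangle_a .
\]
By Proposition~\ref{prop:orth} and the Cauchy--Schwarz inequality, $\|u_d\|_a$ and hence $\|d\|$ have the stated order. So does $\|g^*-f\|\le e_S$, because $A\ge1$.

(b) The normal equations give $\hat u[0]=\|\hat u\|_a^2\le1$. Hence $\|\hat f\|\le C$ and $\|\hat u\|_{a'}^2\le\hat u[0]$. Lemma~\ref{lem:quartic} with $\ell=0$ shows that $\|1-\xi\|_{a'}^2=1+\kappa'+o_p(1)$. By Proposition~\ref{prop:orth} for the capped weights,
\[
 (1+\kappa')\hat u[0]=\langle\hat u,1-\xi\rangle_{a'}+\langle\hat u,\kappa'+\xi\rangle_{a'}\le\{(1+\kappa')^{1/2}+o_p(1)\}\,\hat u[0]^{1/2}.
\]
Thus $\hat u[0]\le(1+\kappa')^{-1}+o_p(1)$. To pass to the integral, take $N=\zeta^{1/2}$. Then $y_N$ approximates $1/f$, and $1/I$ on the grid, uniformly to within $o_p(1)$. Also $q_\tau\to1$ uniformly for $|\tau|<N$, and $\|g_{\ge n/2}\|=o(1)\|g\|$ on $\cG$. So both $u_g[0]$ and $(2\pi)^{-1}\int g/f$ equal $\sum_{|\tau|<N}\gamma_g(\tau)\gamma_{1/f}(\tau)+o_p(1)\|g\|$. Take $g=\hat f$.
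\end{proof}

\begin{remark}
Part (b) uses only that $\hat f$ cannot be improved by rescaling. It therefore also holds if the basis coefficients are constrained to be non-negative, an option offered by \citet{astfalck2024}.
\end{remark}

\section{Multitaper, lag-window and Welch estimators}\label{sec:examples}

Throughout this section the weights are the exact weights of Example~\ref{exa:exact}, so that $\hat f$ minimises \eqref{eqn:gls}. We suppose that $n^c\le M\le n^{1-c}$, that Assumption~\ref{ass:process} holds, and that $\cG$ is the following spline space with $2\le S\le\zeta/2$. Unless stated otherwise, $\beta=1/2$.

\subsection{Verifying the assumptions}

\begin{example}[Spline bases]\label{exa:spline}
Let $\cG$ consist of the even combinations of uniform periodic B-splines of degree $p>\beta-1/2$, centred at the multiples of $\pi/(S-1)$; compare \citet[\S3.3]{astfalck2025}. For $g\in\cG$, $\gamma_g(\tau)$ is $\sinc^{p+1}\{\tau/(2S-2)\}$ times an arbitrary even sequence of period $2S-2$, where $\sinc x=\sin(\pi x)/(\pi x)$. Hence $|\gamma_g(\tau)|=|\tau_0/\tau|^{p+1}|\gamma_g(\tau_0)|$ whenever $|\tau_0|<S\le|\tau|$ and $\tau\equiv\tau_0$ modulo $2S-2$. For $N\ge S$ it follows that
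\[
 \|g_{\ge N}\|^2\le CS^{-1}N^{-2p-1}\sum_{|\tau|<S}|\tau|^{2p+2}\gamma_g(\tau)^2,
\]
which proves \eqref{eqn:basis}. If $f$ has $p+1$ square-integrable derivatives, the choice $g_{<S}=f_{<S}$ gives $e_S=\cO(S^{-p-1})$.
\end{example}

For exact limits we ask that the approximation error be smaller than the standard error of $I$:
\begin{equation}\label{eqn:approx}
 Me_S^2=\cO(n^{-c}).
\end{equation}
This holds if $f\in\cG$. It also holds if $f$ has two square-integrable derivatives, $p=1$ and $S\asymp\zeta\asymp n^{1/3}$, a scaling discussed by \citet{astfalck2025}.

\begin{lemma}\label{lem:check}
Let $\zeta M\ge cn$.
\begin{enumerate}
\item[(a)] Suppose that $|Q_{s,t}|\le Cn^{-1}(1+|s-t|_\circ/\zeta)^{-\beta-1/2}$, and that $\zeta\nabla Q$ obeys the same bound outside $\cO(M)$ rows. Then Assumption~\ref{ass:Q} holds and $\chi=\cO(n^{-1}\log n)$.
\item[(b)] Suppose that $|Q_{s,t}|\ge(n\log n)^{-1}M^{-\beta-1/2}$ for all but $o(n^2)$ of the $n^2$ entries. With $\Lambda=(\log n)^{3+2\beta}$, the cap in Theorem~\ref{thm:main}(b) changes only $o(n)$ weights, and $\kappa'=n/(\zeta M)+o(1)$.
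\end{enumerate}
\end{lemma}

\begin{proof}
(a) Summing a column gives $\chi\le CMn^{-2}\zeta\log n\le Cn^{-1}\log n$, so $\|Q\|_*^2\le C\log n$. On the exceptional rows, bound the two terms of $\nabla Q$ separately. This gives $\|\nabla Q\|_*^2\le C(\zeta^{-2}+M/n)\log n$ and $|q_{\tau+1}-q_\tau|\le C(\zeta^{-1}+M/n)\le C/\zeta$.

(b) All but $o(n)$ of the circular diagonals contain at least $n/2$ entries of the stated size. For those lags $v_\tau>0$ and $a_\tau\le CM^{2\beta+1}\log^2n$. If also $|\tau|_\circ\ge n/\log n$, then $m_\tau\ge(M/\log n)^\beta$, so $a'_\tau=a_\tau$ and $a'_\tau v_\tau=v_0$. Each of the remaining $o(n)$ lags contributes at most $v_0$ to $\kappa'$.
\end{proof}

If $q_\tau\ne0$ then $v_\tau>0$, and so $a_\tau\ge1$. Under Lemma~\ref{lem:check}(a), Assumption~\ref{ass:basis} therefore follows once $q_\tau\ge c$ for $|\tau|\le2\zeta/3$.

\subsection{Sinusoidal multitapers}

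The estimator of \citet{riedel1995} has $Q=P/K$, where $P$ projects onto the first $K$ sinusoidal tapers. Thus $M=K$.

\begin{theorem}\label{thm:sine}
For the sinusoidal multitaper, $\zeta M\sim n$, and the eigenvalues $\lambda_\tau$ of $W$ satisfy
\begin{equation}\label{eqn:eig}
 c\,(1+|\tau|_\circ/\zeta)^{-1}\le\lambda_\tau\le CK(1+|\tau|_\circ/\zeta)^{-2}.
\end{equation}
In particular $W$ is invertible. Under \eqref{eqn:approx}, $\|\hat f-f/2\|\to0$ in probability.
\end{theorem}

\begin{proof}
Index time by $1,\dots,n$, and put $L=n/K$ and $\varpi=(K+1/2)\pi/(n+1)$. Then $P_{s,t}=D(s-t)-D(s+t)$, where
\[
 D(j)=\frac1{n+1}\Big(\frac12+\sum_{k=1}^K\cos\frac{k\pi j}{n+1}\Big)=\frac{\sin(\varpi j)}{2(n+1)\sin\{\pi j/(2n+2)\}} .
\]
Let $j^*$ be the distance from $j$ to $(2n+2)\Z$. Summation by parts gives $|D(j)|+L|D(j+1)-D(j)|\le C/(L+j^*)$. Hence $\sum_tD(2t)^2=\cO(1/L)=o\{nD(0)^2\}$, so that $nv_0\to1$ and $\zeta\sim L$. Since $(s+t)^*\ge|s-t|$, Lemma~\ref{lem:check}(a) applies, and its bound on $Q$ gives the upper bound in \eqref{eqn:eig}. Also
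\[
 q_\tau=(n-|\tau|)D(\tau)/K+\cO(K^{-1}\log n)=\sinc(\tau/\zeta)+o(1)
\]
uniformly for $|\tau|\le\zeta$. Assumptions~\ref{ass:Q} and~\ref{ass:basis} follow.

For the lower bound let $0\le\tau\le n/2$ and $t_0=\lceil\tau/2+\pi/\varpi\rceil\le n-\tau$. As $t$ runs from $0$ to $t_0$, the angle $\varpi(2t+\tau)$ covers at least a full period, in steps that tend to zero. Its sine is thus at least $1/2$ for $ct_0$ or more values of $t\ge1$, and at most $-1/2$ for $ct_0$ or more. On one of these two sets $D(2t+\tau)D(\tau)\le0$, and there
\[
 |P_{t+\tau,t}|\ge|D(2t+\tau)|\ge\{2\pi(2t+\tau)\}^{-1}\ge c/t_0 .
\]
So $K^2v_\tau\ge c/t_0\ge c/(\tau+\zeta)$, which is the lower bound for $\lambda_\tau=nKv_\tau$. It gives $a_\tau=\lambda_0/\lambda_\tau\le CMm_\tau^2$, so the exact weights are moderate. Since $\kappa=nv_0\to1$, Theorem~\ref{thm:main}(a) completes the proof.
\end{proof}

\begin{remark}
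The uncorrected estimator is consistent, by Lemma~\ref{lem:linear}, so the missing half is lost in the correction. The cause is not an error in $W$. For Gaussian white noise, the covariance of $I$ restricted to even functions is exactly proportional to $W$, and the limit is still $f/2$. Nor does the effect need an extremely ill-conditioned matrix, since by \eqref{eqn:eig} the condition number of $W$ is only of order $K^2$.
\end{remark}

\subsection{Slepian multitapers and lag-windows}

The Slepian multitaper with time-bandwidth parameter $K/2$ has $Q=P/K$, where $P$ now projects onto the $K$ leading eigenvectors of the $n\times n$ matrix
\[
 T_{s,t}=\frac{\sin\{\varpi(s-t)\}}{\pi(s-t)},\qquad\varpi=\frac{\pi K}n .
\]
An untapered lag-window estimator has $Q_{s,t}=w_{s-t}/n$. The Daniell window ($J$ odd), the modified Daniell window ($J$ even) and the Bartlett--Priestley window have $w_\tau$ equal, respectively, to
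\[
 \frac{\sin x}{J\sin(x/J)},\qquad\frac{\sin x}{J\tan(x/J)},\qquad\frac{3(\sin x-x\cos x)}{x^3},\qquad\text{where } x=\frac{\pi J\tau}n .
\]
The Slepian and modified Daniell families are those simulated by \citet{astfalck2025}.

\begin{theorem}\label{thm:half}
Let $I$ be a Daniell or modified Daniell estimator, a Bartlett--Priestley estimator with $\beta=3/2$, or a Slepian multitaper with $S\le n^{-c}\zeta$. Then
\[
 \frac1{2\pi}\int_{-\pi}^\pi\frac{\hat f(\omega)}{f(\omega)}\,\mathrm d\omega\le\frac12+o_p(1),
\]
and consequently $\|\hat f/f-1\|\ge1/2-o_p(1)$. If \eqref{eqn:approx} holds and $o(n)$ of the weights are capped as in Lemma~\ref{lem:check}(b), then $\|\hat f-f/2\|\to0$ in probability.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it is enough to verify that $\zeta M\sim n$, that Assumptions~\ref{ass:Q} and~\ref{ass:basis} hold, and that Lemma~\ref{lem:check}(b) applies. We use an elementary fact. If $s$ is uniform on $\{0,\dots,n-1\}$, $\varpi\to0$ and $n\varpi\to\infty$, then $(s/n,\varpi s\bmod2\pi)$ converges in law to the uniform distribution on $[0,1]\times[0,2\pi]$.

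For the lag-windows, $v_0=1/n$. We have $\zeta\sim n/J$ for the Daniell windows and $\zeta\sim6n/(5J)$ for the third. The formulae give $|w_\tau|+\zeta|w_{\tau+1}-w_\tau|\le C(1+|\tau|_\circ/\zeta)^{-\beta-1/2}$, and $q_\tau=(1-|\tau|/n)w_\tau\ge c$ for $|\tau|\le2\zeta/3$. Let $s$ and $t$ be independent and uniform. By the fact above with $\varpi=\pi J/n$, the variable $J^{\beta+1/2}w_{s-t}$ has a limit law with no atom at zero. Both parts of Lemma~\ref{lem:check} therefore apply.

For the Slepian multitaper, the formula for $T$ defines an orthogonal projection on $\ell^2(\Z)$. Let $H$ be its block with rows inside, and columns outside, $\{0,\dots,n-1\}$. Then $HH^\T=T-T^2$. \citet{zhu2017} prove that the $K$th largest eigenvalue of $T$ is at least $1/2$ and that the next is at most $1/2$. Each eigenvalue of $P-T$ thus has modulus at most twice the corresponding eigenvalue of $T-T^2$. The polar decomposition of $H$ gives
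\begin{equation}\label{eqn:slepian}
 P=T+E,\qquad E=H\Psi H^\T,
\end{equation}
for a real operator $\Psi$ of norm at most two.

Put $L=n/K$. The kernel of the projection, and $L$ times its first difference, are bounded by $C/(L+|s-t|)$. Hence the rows of $H$ satisfy $\|H_t\|^2\le C/\{L+\min(t,n-1-t)\}$. In Frobenius norm, $\|H\|_F^2\le C\log n$. Extending $H$ by zero rows and treating the two boundary rows separately, $\|\nabla H\|_F^2\le C(L^{-2}\log n+L^{-1})$. The operator norm of $H$ is at most one, and $|E_{s,t}|\le2\|H_s\|\|H_t\|$. Therefore
\[
 \max_t\sum_sE_{s,t}^2+\|\nabla E\|_F^2\le\frac CL,\qquad
 \|E\|_F^2+L\sum_tE_{t,t}^2+\max_\tau\sum_t|E_{t+\tau,t}|\le C\log n .
\]
As $T_{t,t}=1/L$, we obtain $nv_0\to1$ and $\zeta\sim L$. We also obtain $q_\tau=(1-|\tau|/n)\sinc(\tau/L)+\cO(K^{-1}\log n)$ for $|\tau|<n$. The array $T/K$ obeys the entrywise bounds of Lemma~\ref{lem:check}(a), so it is estimated as in that proof. For $E/K$ we use $Mm_\tau^2/K^2\le C$. Together these give $\|Q\|_*^2\le C\log n$, $\|\nabla Q\|_*^2\le C\zeta^{-1}\log n$ and $\chi\le C/\zeta$. Assumptions~\ref{ass:Q} and~\ref{ass:basis} follow.

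It remains to show that $E$ does not cancel $T$. On the strip $0<\operatorname{Re}z<1$ define the vectors
\[
 h_\pm(z)=\Big\{\pm\frac{n^{1/2}\e^{\mp i\varpi k}}{2\pi i(nz-k)}\Big\}_{k\in\Z\setminus\{0,\dots,n-1\}} .
\]
They are holomorphic with values in $\ell^2$, and bounded on compact sets uniformly in $n$. For $0<s<n$ we have $n^{1/2}H_s=\e^{i\varpi s}h_+(s/n)+\e^{-i\varpi s}h_-(s/n)$. By \eqref{eqn:slepian}, for distinct $x=s/n$ and $y=t/n$ in $(0,1)$,
\[
 nP_{s,t}=2\operatorname{Re}\Big[\e^{i\varpi(s-t)}\Big\{\frac1{2\pi i(x-y)}+F_n(x,y)\Big\}+\e^{i\varpi(s+t)}G_n(x,y)\Big],
\]
where $F_n=h_+(x)^\T\Psi h_-(y)$ and $G_n=h_+(x)^\T\Psi h_+(y)$. By Montel's theorem, every subsequence has a further subsequence along which $F_n$ and $G_n$ converge locally uniformly to holomorphic limits $F$ and $G$. The function $F_0=\{2\pi i(x-y)\}^{-1}+F$ is real-analytic on each of the triangles $x>y$ and $x<y$ in $(0,1)^2$. It is unbounded near the diagonal, so it is non-zero almost everywhere.

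For independent uniform $s$ and $t$, along this subsequence $nP_{s,t}$ converges in law to $2\operatorname{Re}\{\e^{iU}F_0(x,y)+\e^{iV}G(x,y)\}$, where $x,y$ and the angles $U,V$ are independent and uniform. Conditioning on $(x,y,V)$ shows that this law has no atom at zero. Hence, along the whole sequence, $|nP_{s,t}|\ge1/\log n$ for all but $o(n^2)$ entries, and Lemma~\ref{lem:check}(b) applies.
\end{proof}

\subsection{Welch estimators}

\begin{example}[Non-overlapping segments]
Take $M$ segments of length $L=n/M\le CM$. Let the taper $h_t$ be sampled from a fixed positive Lipschitz function on $[0,1]$ and normalised; this includes the rectangular and Hamming tapers. Then $\zeta=1/\sum_th_t^4$ lies between $cL$ and $L$. Lemma~\ref{lem:check}(a) applies, with the segment boundaries as the exceptional rows. For $|\tau|<L$, both $q_\tau$ and $nv_\tau$ are of exact order $1-|\tau|/L$, and the other $v_\tau$ vanish. So $A\le CL$ and the weights are moderate. As $W$ has rank $2L-1$, we have $\kappa=\cO(1/M)$. Under \eqref{eqn:approx}, $\|\hat f-f\|\to0$ in probability. Estimators with asymptotically the same $M$ and $\zeta$ can thus behave quite differently after correction.
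\end{example}

\begin{remark}
For the estimators of Theorem~\ref{thm:half} with uncapped weights we have proved an upper bound only. We do not know whether the few smallest eigenvalues of $W$ cause further shrinkage. All the results of this section concern \eqref{eqn:gls} as written, with $f$ fixed and $n\to\infty$. We report no simulations and have not examined the software of \citet{astfalck2025}. An implementation that thins the frequency grid or regularises $W$ solves a different problem and may well be consistent, so we draw no conclusion about their figures.
\end{remark}

\section{Consistent bias correction}\label{sec:repair}

The shrinkage needs both a noisy $\Gamma$ and a $W$ of large effective rank, and either can be changed. Suppose first that $\Gamma$ is kept. For moderate weights with $Ae_S^2\log n\to0$, Theorem~\ref{thm:main}(a) shows that $\hat f$ is consistent if and only if $\kappa\to0$.

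\begin{example}[Ridge regularisation]
In the setting of Theorem~\ref{thm:sine}, under \eqref{eqn:approx}, add $\lambda\in[0,1]$ to the diagonal of $W$. The weights become $a_\tau=(\lambda_0+\lambda)/(\lambda_\tau+\lambda)$. They lie between $1$ and $\lambda_0/\lambda_\tau$, so they are moderate, and
\[
 \kappa=\frac{1+o(1)}n\sum_\tau\frac{\lambda_\tau}{\lambda_\tau+\lambda}.
\]
By \eqref{eqn:eig}, $\lambda_\tau\ge c/K$ for all $\tau$, and $\lambda_\tau\le C/(\delta^2K)$ for $|\tau|_\circ\ge\delta n$. Hence $\hat f$ is consistent if and only if $\lambda K\to\infty$, and it converges to $f/2$ if and only if $\lambda K\to0$.
\end{example}

\begin{example}[Truncation]
Keep the exact weights for $|\tau|_\circ<S+\zeta^{1/2}$ and set the others to zero. On the retained lags $v_\tau\ge q_\tau^2/n\ge c/n$, so $A\le C$, and $\kappa=\cO(1/M)$. For every estimator in Section~\ref{sec:examples}, $\|\hat f-f\|=\cO_p\{n^{-c}+e_S(\log n)^{1/2}\}$.
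\end{example}

Alternatively, keep all of $W$ and replace $\Gamma$ by the identity. This gives the linear correction
\[
 \tilde f=\underset{g\in\cG}{\arg\min}\ \|I-\check g\|_a .
\]
It is standard that non-random weights remove the bias of a least squares fit; see \citet{norrelykke2010} for spectra. The structure of $W$ also yields a risk bound for every $n$ and every $Q$.

\begin{theorem}\label{thm:linear}
Let $\{X_t\}$ be a linear process with bounded spectral density and with independent, identically distributed, standardised innovations. Suppose that $\nu=\max\{2,\E[\epsilon_t^4]-1\}$ is finite, and that $\sigma=\min_{0\ne g\in\cG}\|\check g\|_a/\|g\|$ is positive. Then $\E[\tilde f]=f$ whenever $f\in\cG$, and in general
\[
 \E\|\tilde f-f\|^2\le\Big(1+\frac n{\sigma^2\zeta M}\Big)\min_{g\in\cG}\|f-g\|^2+\frac{\nu S(\sup f)^2}{\sigma^2\zeta M}.
\]
\end{theorem}

\begin{proof}
The estimator is linear in $I$ and returns $g$ when applied to $\check g$ with $g\in\cG$. This proves the first claim. For any square-integrable $g$, the Cauchy--Schwarz inequality gives $\check g[\tau]^2\le v_\tau\sum\gamma_g(s-t)^2$, where the sum is over $0\le s,t<n$ with $s-t\equiv\tau$. Hence $\|\check g\|_a^2\le nv_0\|g\|^2$.

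For real even $\psi$, $\langle\psi,I\rangle_a$ is a quadratic form in the data with squared Frobenius norm bounded as in \eqref{eqn:frob}. The data are the image of the innovations under an operator of squared norm at most $\sup f$. The variance of this form is therefore at most $\nu(\sup f)^2v_0\|\psi\|_a^2$.

Let $g^*$ be the $\|\cdot\|$-projection of $f$ on $\cG$, and let $\Pi$ be the $\|\cdot\|_a$-projection on $\{\check g:g\in\cG\}$. For $d=\tilde f-g^*$ we have $\check d=\Pi(\check f-\check g^*)+\Pi(I-\check f)$, and the last term has mean zero. Summing variances over an orthonormal basis of the range of $\Pi$ gives
\[
 \sigma^2\E\|d\|^2\le\E\|\check d\|_a^2\le nv_0\|f-g^*\|^2+\nu(\sup f)^2Sv_0 .
\]
Finally $\|\tilde f-f\|^2=\|d\|^2+\|f-g^*\|^2$ and $v_0=(\zeta M)^{-1}$.
\end{proof}

\begin{remark}
For every estimator in Section~\ref{sec:examples}, $\zeta M\ge cn$, and $\sigma\ge c$ by \eqref{eqn:alias}. Suppose that $f$ has $k=p+1$ square-integrable derivatives and take $S\asymp n^{1/(2k+1)}$. Theorem~\ref{thm:linear} and Example~\ref{exa:spline} then give $\E\|\tilde f-f\|^2=\cO(n^{-2k/(2k+1)})$, which is the minimax rate \citep[see][]{efromovich1998}. The bandwidth of $I$ need not be tuned to $k$, provided that $\zeta\ge2S$. This bound concerns absolute error. When relative error across a wide dynamic range matters, the ridge and truncated corrections have the advantage of retaining the scaling by $\Gamma$.
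\end{remark}

\end{document}
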